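# Randomized Quasi-monotone Methods for Nonsmooth Convex Minimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a convex function with bounded subgradients over a convex body in $\mathbb R^n$, using an exact oracle fixed in advance, and ask for a guarantee at every test point. Nesterov and Shikhman obtained the rate $O(t^{-1/2})$. We give a randomized method that keeps this order on every trajectory and has expected error $O(n^{3/2}t^{-2})$ at the $t$th test point. It works with a general prox-function, uses no function values, and controls a primal-dual gap. For every fixed $n\ge3$ the exponent two is optimal. More precisely, a product of powers of $t$ and of its iterated logarithms is an attainable rate for the expected error if and only if the series of its square roots diverges. The results count oracle calls; the auxiliary computations are expensive.

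**Keywords** Convex optimization · Nonsmooth optimization · Randomized methods · Rate of convergence · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 68Q25 · 68W20

## 1 Introduction

The classical efficiency estimates of nonsmooth convex optimization concern the best point found, or an average of the points visited [1]. They allow the *test points*, where the oracle is called, to be poor. This matters when each test point is a decision that has to be carried out, such as a price or a setting of a controlled system.

Nesterov and Shikhman [2] addressed this with their quasi-monotone subgradient methods, in which the $t$th test point has error $O(t^{-1/2})$ for every $t$. This order is optimal while $t$ is small compared with the dimension. For longer runs, cutting-plane methods reduce the error of the best point geometrically, but their standard estimates give no rate for the other test points. This leaves the following question:

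*How fast can the whole sequence of test points converge in a given dimension?*

We answer it for randomized methods and the expected error, on a convex body in $\mathbb R^n$, with an exact oracle that does not react to the random choices of the method. Let $L$ bound the subgradients and let $D$ bound the prox-function. Our main method guarantees, with an absolute constant $C$,
$$
\mathsf E f(x_t)-f_*\le CL\sqrt D\,\min\Big\{\frac1{\sqrt{t+1}},\ \frac{n^{3/2}}{(t+1)^2}\Big\},\qquad t\ge0 .
$$
The first bound in the minimum holds on every trajectory.

Conversely, if $n\ge3$, any guarantee $\mathsf E f(x_t)-f_*\le\varepsilon_t$ must satisfy $\sum_t\sqrt{\varepsilon_t}=\infty$. A second method, with dimension-dependent constants, shows that this condition is exact on the scale of iterated logarithms. For example, the rate $(t\ln t)^{-2}$ is attainable, whereas $t^{-2}(\ln t)^{-2-\gamma}$ with $\gamma>0$ is not. For $n\ge4$ we find the corresponding threshold for every finite moment of the error. It implies that in these dimensions the rate $t^{-2}$ requires randomization.

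## 2 Comparative Analysis of Known Guarantees

We study the problem
$$
f_*=\min_{x\in Q}f(x),\tag{1}
$$
where $Q\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathbb R^n$ carries a norm $\|\cdot\|$. An *instance* is a convex function $f$ together with a map $\nabla f$, both fixed before the method starts, such that
$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle,\qquad \|\nabla f(x)\|_*\le L,\qquad x,y\in Q.\tag{2}
$$
In particular, $f$ is $L$-Lipschitz on $Q$. A *prox-function* is a continuous function $d$ on $Q$, strongly convex with parameter one, such that
$$
0=d(x_0)\le d(x)\le D,\qquad x\in Q.\tag{3}
$$
Strong convexity at the midpoint of a segment gives $\operatorname{diam}Q\le\sqrt{8D}$. An unbounded feasible set is covered if a bound $D\ge d(x_*)$ is known for some minimizer $x_*$: we intersect the set with $\{d\le D\}$.

A *model* is a convex combination $\ell$ of linearizations $f(y)+\langle\nabla f(y),\cdot-y\rangle$ taken at test points $y$. Since $\ell\le f$ on $Q$, the gap $f(x)-\min_Q\ell$ bounds the error $f(x)-f_*$.

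The double averaging method of [2], with its optimal parameters, is
$$
x_t^+=\arg\min_{x\in Q}\Big\{\sum_{k=0}^t\langle\nabla f(x_k),x\rangle+L\sqrt{\tfrac{t+1}{D}}\,d(x)\Big\},\qquad
x_{t+1}=\tfrac{t+1}{t+2}x_t+\tfrac1{t+2}x_t^+ .\tag{4}
$$
By Theorem 3.1 and inequality (40) of [2], the model $\ell_t$ with equal weights at $x_0,\dots,x_t$ satisfies
$$
f(x_t)-\min_Q\ell_t\le 2L\sqrt{D/(t+1)},\qquad t\ge0.\tag{5}
$$

Later work refined this result while keeping the exponent $1/2$. Cutkosky [3] extended the averaging mechanism to general online algorithms. In the Euclidean case with initial distance $R$, the exact value $LR/\sqrt{N+1}$ is reached at a prescribed last iteration $N$ [4, 5], but no fixed-step method reaches it at all iterations [6]. The plain subgradient method with a predetermined infinite sequence of step sizes cannot have the dimension-free order $t^{-1/2}$ at all iterations [7]. In fixed dimension, its best constant step size gives order $N^{-1/2}$ at the last iteration [8].

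Other recent results bound the *sum* of the errors. Cai et al. [9] obtain the bound $O(nLR)$, and Gupta et al. [10] obtain the optimal factor $\sqrt n$ in the underlying cutting-plane game. These bounds make the mean error of the first $t$ test points $O(1/t)$.

One could also wait at a good point and make cutting-plane queries at random times. About $n$ such queries are needed each time $t$ doubles, and each may have an error of order one. This reasoning again gives only $O(1/t)$.

We gain another factor $1/t$ by approaching each cutting-plane query in steps of length of order $1/t$. The first step that fails to certify descent already supplies a cut. So the bad test points are both rare and nearly optimal, and a random delay makes it unlikely that one of them occurs at a given time.

Several ingredients have precedents. Cautious steps ending in a single overshoot appear in posted pricing [11]. Centroids weighted by a strongly convex function were used to limit movement in [12]. Our centers combine that idea with the entropic barrier [13]. We avoid function values by using accuracy certificates [14]. Recursion over sections, which we use in Sect. 5, was applied to chasing convex bodies in [15].

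**Contents** In Sect. 3 we construct the main method and prove its rate. Section 4 contains the lower bounds. In Sect. 5 we show that the necessary condition of Sect. 4 is also sufficient on the logarithmic scale. Section 6 lists the remaining questions.

**Notation** We write $\|\cdot\|_*$ for the dual norm, $a_+=\max\{a,0\}$, and $\ln_m$ for the $m$-fold logarithm. For a random variable $X$ and $1\le p<\infty$, put $|X|_p=(\mathsf E|X|^p)^{1/p}$. A randomized method chooses $x_t\in Q$ as a measurable function of a random seed and the earlier answers of the oracle. Every call is counted, including repeated calls at the same point.

## 3 Methods with Random Delays

Throughout this section, (2) and (3) hold with known $L$ and $D$. Put
$$
\sigma=\sqrt{D/n},\qquad \beta=\sigma^{-2}.
$$
We shall generate *targets* $z_j\in Q$, test points $y_j\in Q$ and vectors $g_j$ such that
$$
g_j=\nabla f(y_j),\qquad \langle g_j,z_j-y_j\rangle\ge0.\tag{6}
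$$
Their quality is measured by
$$
\delta_k=\max_{x\in Q}\ \min_{0\le j<k}\langle g_j,z_j-x\rangle,\qquad \delta_0=+\infty .
$$

**Lemma 3.1** *Let $k\ge1$ and let (6) hold for $j<k$. Let $\lambda$ minimize $\max_{x\in Q}\sum_{j<k}\lambda_j\langle g_j,z_j-x\rangle$ over the standard simplex. Then the point $\bar y=\sum_j\lambda_jy_j$ and the model $\ell$ with weights $\lambda_j$ at $y_j$ satisfy $f(\bar y)-\min_Q\ell\le\delta_k$.*

*Proof* By the minimax theorem, the minimum defining $\lambda$ equals $\delta_k$. For $x\in Q$, convexity and (6) give
$$
f(\bar y)-\ell(x)\le\sum_j\lambda_j\langle g_j,y_j-x\rangle\le\sum_j\lambda_j\langle g_j,z_j-x\rangle\le\delta_k.\qquad\square
$$

### 3.1 Choice of the Targets

We need targets that move little and still make $\delta_k$ decrease geometrically. Two standard facts on log-concave densities will be used. Their marginals are log-concave [16]. A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$ (Grünbaum's inequality; see [17]).

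Let $W=Q-Q$ and $P_0=x_0+2W$. Then $Q+W\subseteq P_0$ and $Q\subset\operatorname{int}P_0$. Define
$$
P_k=\{y\in P_0:\ \langle g_j,y-z_j\rangle\le0,\ j<k\},
$$
$$
\Lambda_k(s)=\ln\Big(\frac1{\operatorname{vol}P_0}\int_{P_k}e^{\langle s,y\rangle}dy\Big),\qquad
\omega(s)=\min_{x\in Q}\,[\langle s,x\rangle+\beta d(x)].
$$
If $\delta_k>0$, set
$$
\Phi_k=\max_s\,[\omega(s)-\Lambda_k(s)],\qquad z_k=\arg\min_{x\in Q}\,[\langle s_k,x\rangle+\beta d(x)],\tag{7}
$$
where $s_k$ is the maximizer. If $\delta_k\le0$, set $\Phi_k=+\infty$; no further target will be needed.

To see that $s_k$ exists, note that $\delta_k>0$ provides a point $x\in Q\cap\operatorname{int}P_k$. Then $\Lambda_k(s)-\langle s,x\rangle\to\infty$ as $\|s\|_*\to\infty$, while $\omega(s)\le\langle s,x\rangle+n$. The maximizer is unique because $\Lambda_k$ is strictly convex. Since $\nabla\omega(s_k)=z_k$, the optimality condition reads
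$$
z_k=\nabla\Lambda_k(s_k).\tag{8}
$$
Taking $s=0$ in (7) shows that $\Phi_0\ge0$.

**Lemma 3.2** *If $\delta_{k+1}>0$, then*
$$
\Phi_{k+1}\ge\Phi_k+0.45+\tfrac\beta2\|z_{k+1}-z_k\|^2.\tag{9}
$$

*Proof* The assumption implies $g_k\ne0$. By (8), $z_k$ is the mean of the density proportional to $e^{\langle s_k,y\rangle}$ on $P_k$. Grünbaum's inequality yields
$$
\Lambda_{k+1}(s_k)\le\Lambda_k(s_k)+\ln(1-1/e)\le\Lambda_k(s_k)-0.45 .
$$
Also by (8), $s_{k+1}$ maximizes $\langle s,z_{k+1}\rangle-\Lambda_{k+1}(s)$. Hence
$$
\begin{aligned}
\Phi_{k+1}&=\beta d(z_{k+1})+\langle s_{k+1},z_{k+1}\rangle-\Lambda_{k+1}(s_{k+1})\\
&\ge\beta d(z_{k+1})+\langle s_k,z_{k+1}\rangle-\Lambda_k(s_k)+0.45\\
&\ge\omega(s_k)+\tfrac\beta2\|z_{k+1}-z_k\|^2-\Lambda_k(s_k)+0.45,
\end{aligned}
$$
where the last step uses strong convexity of $d$. $\square$

**Lemma 3.3** *If $\Phi_k\ge6ni$ for an integer $i\ge1$, then $\delta_k\le2L\sigma4^{-i}$. In particular, $k\ge1$.*

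*Proof* We may assume $\delta_k>0$, so that all $g_j$, $j<k$, are nonzero. Put
$$
S(r)=\{w\in W:\ |\langle g_j,w\rangle|\le r,\ j<k\}.
$$
We first prove
$$
\operatorname{vol}S(4L\sigma)\ge e^{-n}\,0.95^k\operatorname{vol}W.\tag{10}
$$
For $w\in W$, define
$$
V(w)=\tfrac\beta2\min\{d(x)+d(y):\ x,y\in Q,\ x-y=w\}.
$$
This function is even, and $0\le V\le n$. It is strongly convex with parameter $\beta/4=(2\sigma)^{-2}$, because
$$
\|x-x'\|^2+\|y-y'\|^2\ge\tfrac12\|(x-y)-(x'-y')\|^2 .
$$
Therefore $V-\frac12\xi_j^2$ is convex, where $\xi_j(w)=\langle g_j,w\rangle/(2L\sigma)$.

Give $W$ the probability density proportional to $e^{-V}$, and condition on the symmetric convex set $\{|\xi_0|\le2,\dots,|\xi_{j-1}|\le2\}$. By the fact on marginals, $\xi_j$ then has a density of the form $e^{-\xi^2/2}q(\xi)$, with $q$ even and log-concave. Thus $q$ is nonincreasing in $|\xi|$. So the conditional probability of $|\xi_j|\le2$ is at least its standard normal value, which exceeds $0.95$. It follows that $S(4L\sigma)$ has probability at least $0.95^k$. The density on $W$ is at most $e^n/\operatorname{vol}W$, and (10) follows.

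Now let $x$ attain the maximum defining $\delta_k$ (any $x\in Q$ if $k=0$), and let $r=\min\{\delta_k,4L\sigma\}$. Then $x+S(r)\subseteq P_k$. Since $S(r)$ is symmetric, Jensen's inequality gives
$$
\Lambda_k(s)\ge\langle s,x\rangle+\ln\frac{\operatorname{vol}S(r)}{2^n\operatorname{vol}W}.
$$
Combine this with $\omega(s)\le\langle s,x\rangle+n$, the inclusion $S(r)\supseteq\frac r{4L\sigma}S(4L\sigma)$, and (10). We obtain
$$
\Phi_k\le2n+n\ln\frac{8L\sigma}r+k\ln\frac1{0.95}.
$$
By (9), $\Phi_k\ge0.45k$, so the last term is at most $\Phi_k/8$. Consequently,
$$
r\le8e^2L\sigma\, e^{-7\Phi_k/(8n)}\le8e^2L\sigma\, e^{-21i/4}\le2L\sigma4^{-i}.
$$
This is less than $4L\sigma$, so $r=\delta_k$. $\square$

### 3.2 The Method and Its Rate of Convergence

The method moves towards the current target in short steps until (6) holds.

> **Quasi-monotone Method with Random Delays** (11)
>
> Generate $x_0,\dots,x_{n-1}$ by (4). Set $a_0=x_{n-1}$ and $k=0$.
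>
> **Stage $i\ge0$.** Put $h_i=2^{-i}\sigma$ and $T_i=25n2^i$.
>
> **1.** Draw $U_i$ uniformly from $\{0,\dots,T_i-1\}$. Call the oracle $U_i$ times at $a_i$.
>
> **2.** Set $a=a_i$. While $\Phi_k<6n(i+1)$, call the oracle at the point $y\in[a,z_k]$ with $\|y-a\|=\min\{h_i,\|z_k-a\|\}$, and do one of the following.
>
> - *Advance:* if $\langle\nabla f(y),z_k-y\rangle<0$, set $a=y$.
> - *Cut:* otherwise, set $y_k=y$, $g_k=\nabla f(y)$, and increase $k$ by one.
>
> **3.** Call the oracle at $a_i$ until the stage has used $2T_i$ calls.
>
> **4.** Let $a_{i+1}$ be the point $\bar y$ of Lemma 3.1.

No function values are used. The next lemma shows that Step 2 fits into the stage.

**Lemma 3.4** *Step 2 of stage $i$ makes at most $15n$ cuts and at most $T_i$ calls. Its test points satisfy $f(y)\le f(a_i)$ at an advance, and $f(y)\le f(a_i)+Lh_i$ at a cut.*

*Proof* Every target $z_k$ used in this stage has $6ni\le\Phi_k<6n(i+1)$. By (9), there are at most $1+6n/0.45\le15n$ such targets, and hence at most $15n$ cuts.

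Since $0.45+\frac\beta2r^2\ge\sqrt{0.9}\,r/\sigma$, inequality (9) also bounds the sum of the distances between these consecutive targets by $7n\sigma$. The initial distance from $a$ to the target is at most $\sqrt{8D}\le3n\sigma$. At an advance we have $y\ne z_k$, so $\|z_k-a\|$ decreases by exactly $h_i$. Thus there are at most $10n2^i$ advances, and at most $T_i$ calls in total.

At an advance, $a-y$ is a negative multiple of $z_k-y$. Hence $f(a)\ge f(y)+\langle\nabla f(y),a-y\rangle>f(y)$. So $f(a)\le f(a_i)$ throughout Step 2. At a cut, $f(y)\le f(a)+Lh_i$. $\square$

Number all test points of (11) consecutively as $x_0,x_1,\dots$. For $t<n$, let $\ell_t$ be the model in (5). During stage $0$, keep the model $\ell_{n-1}$. During stage $i\ge1$, let $\ell_t$ be the model that Lemma 3.1 associates with $a_i$. Define
$$
\Delta_t=f(x_t)-\min_Q\ell_t\ \ge\ f(x_t)-f_*,\qquad \rho_t=\frac{100\,n}{t+1}.
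$$

**Theorem 3.1** *Under (2) and (3), method (11) satisfies, for all $t\ge0$ and $1\le p<\infty$,*
$$
|\Delta_t|_p\le3L\sqrt{D/n}\ \rho_t^{\,1+1/p}.\tag{12}
$$
*Moreover, on every trajectory and for all $t\ge0$,*
$$
\Delta_t\le3L\sqrt{D/n}\,\min\{\rho_t^{1/2},\rho_t\},\qquad
\sum_{r\ge t}\Delta_r\le234\,L\sqrt{nD}\,\min\{1,\rho_t\}.\tag{13}
$$

*Proof* For $t<n$ we have $\rho_t>1$, and the bounds on $\Delta_t$ follow from (5).

Let $t$ belong to stage $i$. The stages have deterministic lengths, and
$$
t+1\le n+50n(2^{i+1}-1)\le100n2^i .
$$
Hence $2^{-i}\le\min\{1,\rho_t\}$.

We have $f(a_i)-\min_Q\ell_t\le2L\sigma4^{-i}$. For $i=0$ this is (5), and for $i\ge1$ it follows from Lemmas 3.1 and 3.3. Let $\chi_t$ be the indicator that call $t$ is a cut. By Lemma 3.4,
$$
\Delta_t\le2L\sigma4^{-i}+L\sigma2^{-i}\chi_t.\tag{14}
$$
Thus $\Delta_t\le3L\sigma2^{-i}$, which gives the first bound in (13).

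For a fixed instance, the sequence of points tested in Step 2 does not depend on any of the delays. The delay $U_i$ only shifts this sequence in time. So at most $15n$ values of $U_i$ place a cut at time $t$, and
$$
\mathsf P(\chi_t=1)\le15n/T_i\le2^{-i}.
$$
By (14),
$$
|\Delta_t|_p\le2L\sigma4^{-i}+L\sigma2^{-i(1+1/p)}\le3L\sigma2^{-i(1+1/p)},
$$
which proves (12).

Finally, the sum of (14) over stage $i$ is at most $(100+15)nL\sigma2^{-i}$. So stage $i$ and all later stages together contribute at most $230nL\sigma2^{-i}$. By (5), the first $n$ calls contribute at most $4nL\sigma$. This gives the second bound in (13). $\square$

**Corollary 3.1** *Under the same assumptions, for all $t\ge0$,*
$$
\mathsf E f(x_t)-f_*\le\mathsf E\Delta_t\le L\sqrt D\,\min\Big\{\frac{30}{\sqrt{t+1}},\ \frac{3\cdot10^4\,n^{3/2}}{(t+1)^2}\Big\}.\tag{15}
$$

We have not optimized the constants. By (13), the mean error over the calls $t,\dots,2t$ is also of order $t^{-2}$ on every trajectory.

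As in [2, Sect. 4], the gap $\Delta_t$ certifies a dual solution. Suppose that $f(x)=\max_{u}\Psi(x,u)$ with $\Psi$ convex-concave, and that the oracle returns a maximizer $u(x)$ together with a subgradient of $\Psi(\cdot,u(x))$ at $x$. Let $\bar u_t$ be the average of these maximizers with the weights of $\ell_t$. Then $\ell_t\le\Psi(\cdot,\bar u_t)$ on $Q$. Hence the duality gap $f(x_t)-\min_Q\Psi(\cdot,\bar u_t)$ is at most $\Delta_t$ and satisfies all the bounds above.

## 4 Lower Complexity Bounds

In this section the methods may also observe function values.

### 4.1 Dependence on Time

Suppose that the objective starts to rise at a wall whose position is uniformly distributed. A step of length $h$ crosses the wall with probability of order $h$, and then has an error of order $h$. An expected error $\varepsilon_t$ therefore permits steps of length about $\sqrt{\varepsilon_t}$. The proof below shows that a method cannot avoid locating a large number of such walls.

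**Theorem 4.1** *Let $p=1$ and $n\ge3$, or let $1<p<\infty$ and $n\ge4$. Fix a convex body $Q\subset\mathbb R^n$ and $L>0$. If a randomized method satisfies $|f(x_t)-f_*|_p\le\varepsilon_t$ for all $t$ and all instances (2), then*
$$
\sum_t\varepsilon_t^{\,p/(p+1)}=\infty .
$$

*Proof* Put $\alpha=p/(p+1)$ and suppose that $\sum_t\varepsilon_t^\alpha<\infty$. We may take all $\varepsilon_t>0$. Let $q=2$ if $p=1$, and $q=3$ otherwise. Write $x=(u,v,w)\in\mathbb R^q\times\mathbb R\times\mathbb R^{n-q-1}$, and let $B$ be the Euclidean unit ball of $\mathbb R^q$.

Changing the norm, translating and dilating the space, and rescaling $f$ only multiply $\varepsilon_t$ by a constant. So we assume that the norm is Euclidean, $L=2$, and $Q\supseteq B\times[0,1]\times\{0\}$. Our functions are defined on all of $\mathbb R^n$, and the oracle returns the value and the subgradient of least norm. Thus two functions that agree near a point give the same answer there.

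*Step 1: the instances.* For small $\eta>0$, take a maximal $\sqrt{8\eta}$-separated set $e_1,\dots,e_M$ in the unit sphere of $\mathbb R^q$. The caps $\{u\in B:\langle e_i,u\rangle>1-\eta\}$ are disjoint, and
$$
M\ge c_0\eta^{-(q-1)/2}\ge c_0\eta^{-\alpha}\tag{16}
$$
with an absolute constant $c_0>0$. Put $b_i(u)=\langle e_i,u\rangle-\operatorname{dist}(u,B)$. If $u'$ is the projection of $u$ onto $B$, then $b_i(u)\le\langle e_i,u'\rangle$. Hence
$$
\text{for each }u,\text{ at most one index }i\text{ has }b_i(u)>1-\eta.\tag{17}
$$

Let $\theta_1,\dots,\theta_M$ be uniform on $(1-\eta,1)$ and let $c$ be uniform on $[0,1]$, all independent of each other and of the seed. Let $I_j(c)$ be the closed dyadic interval of length $2^{-j}$ containing $c$; it is almost surely unique. Define the convex $1$-Lipschitz functions
$$
\varphi_c(v)=\sup_{j\ge0}2^{-j}\operatorname{dist}(v,I_j(c)),
$$
$$
F_\theta(u)=\max\Big\{\operatorname{dist}(u,B),\ \max_i\,[\langle e_i,u\rangle-\theta_i]\Big\}=\operatorname{dist}(u,B)+\max_i\,(b_i(u)-\theta_i)_+ .
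$$
The function $\varphi_c$ vanishes only at $c$. We call the affine piece $\langle e_i,u\rangle-\theta_i$ *wall $i$*. Our objectives are
$$
f^0=\varphi_c(v)+F_\theta(u),\qquad f^{i,\mu}=\max\{\varphi_c(v),\,\mu(1-\langle e_i,u\rangle)\}+F_\theta(u),\quad 0<\mu\le\tfrac12 .
$$
The assumed guarantee remains valid after averaging over $c$ and $\theta$. Comparison with the points $(0,c,0)$ and $(\theta_ie_i,c,0)$, respectively, gives
$$
f^0-f^0_*\ge\max_i\,(b_i-\theta_i)_+,\qquad f^{i,\mu}-f^{i,\mu}_*\ge\mu(\theta_i-b_i)_++\tfrac12(b_i-\theta_i)_+ .\tag{18}
$$
Denote probabilities for the corresponding runs by $\mathsf P^0$ and $\mathsf P^{i,\mu}$. In any run, put
$$
\tau_i=\inf\{t:\ b_i(u_t)\ge\theta_i\},\qquad G_i=\{\theta_i\le1-\eta/2\},\qquad A_{i,t}=G_i\cap\{\tau_i=t\}.
$$

*Step 2: a wall is rarely hit at a given time.* Consider the run on $f^0$ or on $f^{i,\mu}$, and condition on all randomness except $\theta_i$. Let $\tilde b_t$ be the value of $b_i(u_t)$ in the run with wall $i$ deleted. This sequence does not depend on $\theta_i$. Deleting the wall does not change the objective near any point with $b_i<\theta_i$. So the two runs have the same test points up to and including time $\tau_i$, and $\tau_i=\inf\{t:\tilde b_t\ge\theta_i\}$.

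Fix $s>0$. The event $A_{i,t}\cap\{b_i(u_t)-\theta_i\le s\}$ requires $\theta_i\in[\tilde b_t-s,\tilde b_t]$, so its conditional probability is at most $s/\eta$. This probability is zero unless
$$
\tilde b_t>1-\eta\quad\text{and}\quad \tilde b_r<1-\eta/2\ \text{ for all }r<t .
$$
If these conditions hold, then on the complement of $G_i$ we have $\tau_i\ge t$, and therefore $b_i(u_t)>1-\eta$. That complement has conditional probability $1/2$. Removing the conditioning, we obtain
$$
\mathsf P\big(A_{i,t}\cap\{b_i(u_t)-\theta_i\le s\}\big)\le\frac{2s}\eta\,\mathsf P\big(b_i(u_t)>1-\eta\big).
$$

For $f^0$, the right-hand sides sum over $i$ to at most $2s/\eta$ by (17). For the same reason, the events $A_{1,t},\dots,A_{M,t}$ are disjoint. In both runs, (18) shows that $b_i(u_t)-\theta_i>s$ forces an error larger than $s/2$. By Markov's inequality, such an error has probability at most $(2\varepsilon_t/s)^p$. The choice $s=2\eta(\varepsilon_t/\eta)^\alpha$ now gives
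$$
\sum_{i=1}^M\mathsf P^0(A_{i,t})\le5(\varepsilon_t/\eta)^\alpha,\qquad \mathsf P^{i,\mu}(A_{i,t})\le5(\varepsilon_t/\eta)^\alpha.\tag{19}
$$

*Step 3: the run on $f^{i,\mu}$ hits wall $i$.* Since $\varepsilon_t\to0$, (18) shows that $(\theta_i-b_i(u_t))_+\to0$ in probability. Hence $\sup_tb_i(u_t)\ge\theta_i$ almost surely. On the event $\tau_i=\infty$ this forces $\theta_i=\sup_t\tilde b_t$, which has probability zero by independence. Therefore (19) implies, for every $T$,
$$
\mathsf P^{i,\mu}(G_i\cap\{\tau_i>T\})\le5\eta^{-\alpha}\sum_{t>T}\varepsilon_t^\alpha.\tag{20}
$$

*Step 4: the same bound holds for $f^0$.* We claim that in the run on $f^0$, almost surely $v_t\ne c$ for all $t$. Fix the seed and $\theta$. Near finitely many points different from $c$, the function $\varphi_c$ agrees with its truncation $\max_{j\le J}2^{-j}\operatorname{dist}(\cdot,I_j(c))$ for large $J$. So if $t$ is the first time with $v_t=c$, then $c$ is the $v$-coordinate of the $t$th test point in the run with $\varphi_c$ replaced by a truncation. As $c$ and $J$ vary, there are only countably many truncations. Thus $c$ belongs to a fixed countable set, which proves the claim.

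Consequently, almost surely $\varphi_c(v_t)>0$ for all $t\le T$. For all sufficiently small $\mu$, depending on the realization, $f^{i,\mu}$ then agrees with $f^0$ near $x_0,\dots,x_T$, and the two runs coincide through time $T$. Letting $\mu\to0$, we see by bounded convergence that (20) also holds for $\mathsf P^0$. Letting $T\to\infty$, we get
$$
\sum_t\mathsf P^0(A_{i,t})=\mathsf P(G_i)=\tfrac12 .
$$

*Step 5: counting the walls.* Sum the last equality over $i$. Use disjointness for $t\le T$, and (19) for $t>T$. After division by $M$, (16) gives
$$
\frac12\le\frac{T+1}M+\frac5{c_0}\sum_{t>T}\varepsilon_t^\alpha .
$$
Letting first $\eta\to0$ and then $T\to\infty$ yields a contradiction. $\square$

**Corollary 4.1** *Let $\gamma>0$. For $n\ge3$, no randomized method has expected error $O(t^{-2}(\ln t)^{-2-\gamma})$ uniformly over the instances (2). For $n\ge4$, no deterministic method has error $O(t^{-1-\gamma})$ uniformly over these instances.*

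*Proof* The first claim is the case $p=1$. For a deterministic method, all the norms $|\cdot|_p$ of the error coincide, and we choose $p>1/\gamma$. $\square$

In particular, for $n\ge4$ the single method (11) has the optimal exponent $1+1/p$ for every finite $p$.

### 4.2 Dependence on Dimension

The following estimate is classical in substance [1, 18]. We include a proof for completeness.

**Lemma 4.1** *Let $Q$ be the Euclidean unit ball, $L=1$, and $4(t+1)\le n$. For every randomized method there is an instance with $\mathsf E f(x_t)-f_*\ge\frac1{4\sqrt{t+1}}$.*

*Proof* Put $q=4(t+1)$ and $f(x)=\max_{j\le q}\zeta_jx^{(j)}$, with independent uniform signs $\zeta_j$. Then $f_*=-q^{-1/2}$.

The oracle inspects these $q$ coordinates in order of decreasing $|x^{(j)}|$, breaking ties by index. It stops at the first one with $\zeta_jx^{(j)}\ge0$. This piece attains the maximum, and the oracle returns it. If there is no such coordinate, all signs have been inspected, and it returns the first maximal piece.

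The answers depend only on the inspected signs. Each newly inspected sign stops the scan with conditional probability at least $1/2$. So $t+1$ calls inspect at most $2(t+1)=q/2$ distinct signs on average. The inequality $f(x_t)<0$ requires all $q$ signs to be inspected, and hence has probability at most $1/2$. The error averaged over the signs is therefore at least $\frac12q^{-1/2}$. $\square$

On the ball, a bound $C/(t+1)^2$ valid for all $t$ must therefore have $C\ge\frac14\lfloor n/4\rfloor^{3/2}$. In this sense the factor $n^{3/2}$ in (15) is optimal.

## 5 The Exact Threshold on the Logarithmic Scale

Theorems 3.1 and 4.1 leave a logarithmic gap. We now close it, allowing the constants to depend on the dimension in an arbitrary way. After a change of norm and rescaling, we assume in this section that the norm is Euclidean, $L=1$, and $Q$ lies in a cube of diameter one. We begin with a different rule for the targets.

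**Lemma 5.1** *There is a constant $C_n$ with the following property. For every $\nu\in(0,\frac12)$, a deterministic rule chooses $z_k\in Q$ from $g_0,\dots,g_{k-1}$ and, for any vectors $g_j$ of norm at most one, stops after $K\le(C_n\ln(1/\nu))^n$ targets with*
$$
\delta_K\le\nu,\qquad\sum_{k=0}^{K-2}\|z_{k+1}-z_k\|^{1/2}\le C_n .
$$

*Proof* Maintain the shrinking convex set
$$
P=\{x\in Q:\ \langle g_j,z_j-x\rangle>\nu\ \text{ for all targets so far}\}.
$$
We *clear* a closed cube $\Gamma$ of dimension $q$, that is, make $P\cap\Gamma$ empty, as follows. If it is already empty, do nothing. Otherwise, if $\operatorname{diam}\Gamma\le\nu$, choose one target in $P\cap\Gamma$; its cut removes all of $\Gamma$. In the remaining case, first clear the $q$ central sections of $\Gamma$ parallel to its facets. The convex set $P\cap\Gamma$ now misses these sections, so it lies in one of the $2^q$ subcubes of half the size. Clear that subcube.

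For cubes of diameter at most one, the number $N_q$ of targets satisfies $N_0\le1$ and $N_q\le q\lceil\log_2(1/\nu)\rceil N_{q-1}+1$.

All targets lie in $\Gamma$, and there are at most $q$ transitions between the $q+1$ recursive calls. By induction, the sum of the square roots of consecutive distances is at most $B_q\sqrt{\operatorname{diam}\Gamma}$, provided that $B_0=0$ and
$$
B_q\ge qB_{q-1}+q+B_q/\sqrt2 .
$$
The choice $B_q=4q(B_{q-1}+1)$ works. Clearing the cube that contains $Q$ makes $P$ empty, which means $\delta_K\le\nu$. $\square$

The delays will now be so long that the step size changes substantially during them. To keep the path independent of the delay, we first define it on a fine grid, without reference to time.

Fix an integer $N\ge\max\{(C_n\ln(1/\nu))^n,\ 1+\log_2(1/\nu)\}$ and a number $\bar h$ such that
$$
N\nu\le\bar h,\qquad 4N^4\bar h\le1.\tag{21}
$$
Start at $a_0\in Q$. Given $a_k$ and the target $z_k$ of Lemma 5.1, define *leg $k$* by
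$$
r_k=\|z_k-a_k\|,\qquad y_k(s)=z_k+\big(1-s/\sqrt{r_k}\big)_+^2\,(a_k-z_k),\quad s\ge0,
$$
with $y_k\equiv z_k$ if $r_k=0$. This curve is $2$-Lipschitz.

Call $s$ *blocked* if $\langle\nabla f(y_k(s)),z_k-y_k(s)\rangle\ge0$. All $s\ge\sqrt{r_k}$ are blocked. By monotonicity of subgradients, every value after a blocked one is blocked, and $f(y_k(\cdot))$ is nondecreasing on the blocked values. At an unblocked value, $f(y_k(s))\le f(a_k)$.

Let $w_k$ be the smallest blocked value in the grid $\{0,\nu,2\nu,\dots\}$, and set
$$
a_{k+1}=y_k(w_k),\qquad g_k=\nabla f(a_{k+1}).
$$
Then (6) holds at the points $a_{k+1}$. So Lemma 3.1 turns the completed path into a point with error at most $\nu$. Since either $w_k=0$ or $w_k-\nu$ is unblocked,
$$
f(a_{k+1})\le f(a_k)+2\nu.\tag{22}
$$

Call leg $k$ *long* if $w_k\ge N^{-2}$, and *short* otherwise. Put $v_k=1$ for long legs and $v_k=1/N$ for short legs. Let $c_k\in[0,2]$ be the least nonnegative number such that
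$$
f(y_k(s))\le f(a_{k+1})+c_k(s-w_k),\qquad w_k\le s\le w_k+\bar h.\tag{23}
$$

**Lemma 5.2** *Under (21), we have $\sum_kw_k\le C_n+2$ and $\sum_kv_kc_k\le2C_n+6$.*

*Proof* Put $l_k=\|z_{k+1}-z_k\|$. Since $w_k\le\sqrt{r_k}+\nu$,
$$
\|a_{k+1}-z_k\|^{1/2}\le\sqrt{r_k}-w_k+\nu,\qquad \sqrt{r_{k+1}}\le\|a_{k+1}-z_k\|^{1/2}+\sqrt{l_k}.
$$
Summation gives $\sum_kw_k\le1+C_n+N\nu\le C_n+2$.

Now let $k<k'$ be consecutive long legs. Each $a_{j+1}$ lies in $[a_j,z_j]$, and leg $k'$ covers at least the fraction $N^{-2}$ of its segment. Hence
$$
a_{k'+1}-a_{k+1}=\vartheta(\bar z-a_{k+1}),\qquad \vartheta\ge N^{-2},\quad \bar z\in\operatorname{conv}\{z_{k+1},\dots,z_{k'}\}.
$$
Take $s\in[w_k,w_k+\bar h]$, and put $y=y_k(s)$ and $g=\nabla f(y)$. Since $f(y)\ge f(a_{k+1})$, inequalities (2) and (22) give
$$
\langle g,a_{k'+1}-a_{k+1}\rangle\le f(a_{k'+1})-f(y)+\|y-a_{k+1}\|\le2N\nu+2\bar h\le4\bar h .
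$$
By (21), $\langle g,\bar z-a_{k+1}\rangle\le4N^2\bar h\le N^{-2}$. Therefore
$$
\langle g,z_k-a_{k+1}\rangle\le\kappa:=N^{-2}+\sum_{j=k}^{k'-1}l_j .
$$

Put $r=\|z_k-a_{k+1}\|$. If $r=0$, then $c_k=0$. Otherwise, the last inner product is at most $\min\{\kappa,r\}\le\sqrt{\kappa r}$. Also, $y-a_{k+1}$ equals $z_k-a_{k+1}$ times a coefficient between $0$ and $2(s-w_k)/\sqrt r$. Thus
$$
f(y)-f(a_{k+1})\le\langle g,y-a_{k+1}\rangle\le2\sqrt\kappa\,(s-w_k),
$$
and so $c_k\le2/N+2\sum_{j=k}^{k'-1}\sqrt{l_j}$.

These bounds sum to at most $2+2C_n$. The last long leg contributes at most $2$ to $\sum_kv_kc_k$, and all the short legs together contribute at most $2$. $\square$

**Theorem 5.1** *Fix a convex body $Q\subset\mathbb R^n$, a bound $L$, and an integer $m\ge1$. There are constants $C,t_0$ and a randomized method, using no function values, such that for all instances (2), all $1\le p<\infty$ and all $t\ge t_0$,*
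$$
|f(x_t)-f_*|_p\le C\,(t\,\ln_1t\cdots\ln_mt)^{-1-1/p}.
$$

*Proof* Put $h_t=(t\ln_1t\cdots\ln_mt)^{-1}$. Before a large time $t_0$, test a fixed point of $Q$. Divide the remaining time into stages $[t_i,t_{i+1})$, where $t_{i+1}$ is the least integer with $\sum_{t_i\le t<t_{i+1}}h_t\ge C_n+6$.

*Parameters.* In stage $i$, take $\nu=h_{t_{i+2}}^3$, $\bar h=h_{t_i}$, and the smallest $N$ allowed above. Comparison with an integral gives $\ln_{m+1}t_{i+2}\le\ln_{m+1}t_i+O(1)$. For every $\gamma>0$ we have $\ln_{m+1}(e^{t^\gamma})-\ln_{m+1}t\to\infty$. Hence $\ln t_{i+2}=t_i^{o(1)}$, and so $N=t_i^{o(1)}$. If $t_0$ is large enough, then (21) holds in every stage, and
$$
N\nu\le h_t^2,\qquad h_{t-j}\le2h_t\qquad(t_i\le t-j\le t<t_{i+1},\ \ j\le N).\tag{24}
$$

Each stage traces the path defined above, starting from the point $a_0$ produced by the preceding stage (from an arbitrary point in stage $0$). Thus, for $t$ in a stage $i\ge1$,
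$$
f(a_0)-f_*\le h_{t_{i+1}}^3\le h_t^2.\tag{25}
$$
For a fixed instance, all these paths are deterministic. It remains to schedule the calls.

*Schedule.* Draw $U$ uniformly from $(0,1)$ and define the clock $H_t=\sum_{r=t_i}^th_r-U$. Let $\psi$ be the continuous function on $[0,\infty)$ with $\psi(0)=0$, slope $1/N$ on $[0,2/N]$, and slope one afterwards. Put
$$
\xi_k=\psi^{-1}(w_k)\le w_k+2/N,\qquad S_0=0,\qquad S_{k+1}=S_k+\xi_k+1/N .
$$
Leg $k$ begins when $H_t\ge S_k$. At time $t$ it tests $y_k(s)$, where $s$ is $\psi(H_t-S_k)$ rounded down to the grid. The first blocked test occurs at the time
$$
\tau_k=\min\{t:\ H_t\ge S_k+\xi_k\}.
$$
Since $S_k+\xi_k$ is deterministic,
$$
\mathsf P(\tau_k=t)\le h_t.\tag{26}
$$

At that time, $w_k$ is known to lie in a grid interval $[s_-,s_+]$. Here $s_+$ is the value just tested, and $s_-$ is the grid value following the last unblocked one, or zero if there was none. We have $s_+-s_-\le v_kh_{\tau_k}$. For a short leg this uses $\xi_k+\bar h\le2/N$.

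We find $w_k$ by bisection. While $s_-<s_+$, test the midpoint rounded down to the grid. If it is blocked, it becomes $s_+$. Otherwise the next grid value becomes $s_-$. Each call at least halves the interval, so at most $N$ calls determine $w_k$ and $g_k$. For $j\ge0$, the value tested by this leg at time $\tau_k+j$ exceeds $w_k$ by at most $2^{-j}v_kh_{\tau_k}$.

Since $(N+1)\bar h<1/N$, we have $H_{\tau_k+N}<S_{k+1}$. Thus each leg is finished, and $S_{k+1}$ is known, before the next leg is due. By Lemma 5.2, $S_K\le C_n+5$, so all legs finish within the stage. At all other times the method tests $a_0$.

*Error.* Let $i\ge1$. Put $X_t=2^{1-j}v_kc_kh_t$ if $t=\tau_k+j$ for some $k$ and $0\le j\le N$, and $X_t=0$ otherwise. By (22)–(25),
$$
f(x_t)-f_*\le3h_t^2+X_t .
$$
By (24), (26) and Lemma 5.2,
$$
\mathsf EX_t^p\le2h_t\sum_{k,j}\big(2^{1-j}v_kc_kh_t\big)^p\le2h_t^{p+1}(8C_n+24)^p .
$$
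This proves the estimate for $t\ge t_1$. The earlier errors are at most one and are absorbed into $C$. $\square$

**Corollary 5.1** *Let $p=1$ and $n\ge3$, or let $1<p<\infty$ and $n\ge4$. Fix a convex body $Q\subset\mathbb R^n$ and $L>0$. For real $\alpha_0,\dots,\alpha_m$ and large $t$, put*
$$
\varepsilon_t=t^{-\alpha_0}(\ln_1t)^{-\alpha_1}\cdots(\ln_mt)^{-\alpha_m}.
$$
*A randomized method with $|f(x_t)-f_*|_p=O(\varepsilon_t)$, uniformly over the instances (2), exists if and only if $\sum_t\varepsilon_t^{p/(p+1)}=\infty$.*

*Proof* Necessity is Theorem 4.1. For sufficiency, we may assume $m\ge1$. By Bertrand's test, the series diverges only if the numbers $\alpha_jp/(p+1)$ all equal one, or the first of them that differs from one is smaller than one. In both cases $\varepsilon_t^{p/(p+1)}\ge(t\ln_1t\cdots\ln_mt)^{-1}$ for large $t$, and Theorem 5.1 applies. $\square$

## 6 Conclusions

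On a convex body in $\mathbb R^n$ with a fixed exact oracle, the expected error of every test point can be made $O(n^{3/2}t^{-2})$, while the order $t^{-1/2}$ of [2] is kept on every trajectory. For $n\ge3$, divergence of $\sum_t\sqrt{\varepsilon_t}$ is necessary for a rate $\varepsilon_t$ in expectation, and it is sufficient on the scale of iterated logarithms. We do not claim sufficiency for arbitrary sequences.

Our estimates concern oracle calls only. The targets (7) require integration over convex bodies, and the constants in (15) are large. It remains to be seen whether the same rate can be reached with inexpensive iterations, and how much of it survives when the subgradients are inexact.

## References

1. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
2. Nesterov, Yu., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**, 917–940 (2015)
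3. Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. In: Proceedings of ICML (2019)
4. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
5. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. SIAM J. Optim. **35**, 2182–2201 (2025)
6. Zoll, A., Grimmer, B.: A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240 (2026)
7. Kornowski, G., Shamir, O.: Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870 (2026)
8. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)
9. Cai, Y., et al.: Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440 (2026)
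10. Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., Woodruff, D.P.: Optimal and efficient online inverse optimization. arXiv:2610.08735 (2026)
11. Kleinberg, R., Leighton, T.: The value of knowing a demand curve: bounds on regret for online posted-price auctions. In: Proceedings of FOCS (2003)
12. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. arXiv:1811.00999 (2018)
13. Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. In: Proceedings of COLT (2015)
14. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
15. Argue, C.J., Bubeck, S., Cohen, M.B., Gupta, A., Lee, Y.T.: A nearly-linear bound for chasing nested convex bodies. arXiv:1806.08865 (2018)
16. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
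17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
18. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
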